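\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title[Conjugate Phase Retrieval without Traps]{Conjugate Phase Retrieval without Traps: Lifting to the Window Length or the Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Gerchberg--Saxton method for recovering a bandlimited signal, up to phase and conjugation, from magnitudes of real structured convolutions. Over the complex numbers the method can be caught in traps. We show that the traps disappear when the unknown samples take values in $\R^K$, where $K\ge3$ is the length of the convolution window. For any number of samples and all data outside an algebraic hypersurface, every second-order critical point of the error is a global minimizer, and the relaxed Gerchberg--Saxton iteration converges to one from almost every start. The dimension $K$ is optimal. For the scheme of Lai, Littmann and Weber at three times the Nyquist rate, $\R^4$ works for all positive data, exact data included. For windows of length four, no fixed dimension works for all data. Finally, the same argument shows that the Burer--Monteiro factorization of rank $t+2$ has no spurious second-order critical points for generic semidefinite programs of treewidth $t$, however many constraints there are.
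\end{abstract}
\maketitle

\section{Introduction}

Can a signal be reconstructed from magnitudes by projecting back and forth between the linear constraints and the measured moduli? This is the method of Gerchberg and Saxton \cite{GS}. It never increases the error, but it may stall at a wrong answer, which Levi and Stark \cite{LS} call a trap. Lai, Littmann and Weber \cite{LLW} use the method for conjugate phase retrieval, in which $f\in PW_\pi$ is sought up to a unimodular factor and the exchange of $f$ with $f^\sharp(z)=\overline{f(\bar z)}$. Their support for this step is experimental. On a single window of three samples they report a success rate of $85\%$, and they restart the method $100$ times on each window. We show that a few extra real dimensions remove the traps, even when all windows are treated at once.

To be precise, let $y\in\C^N$ be a block of consecutive samples of $f$. Real structured convolutions $\sum_{l=0}^{K-1}v_lf(\cdot+l)$ give measurements $|a_j^Ty|$, $j=1,\dots,m$, where each $a_j\in\R^N$ is supported on $K$ consecutive indices. We call any such list of nonzero vectors that spans $\R^N$ a \emph{system with window $K$}. Shift invariance will not be needed. We regard $y$ as a real $N\times2$ matrix and search among real $N\times k$ matrices $Z$, with rows $z_i\in\R^k$. For data $b\in(0,\infty)^m$, possibly noisy, the error is
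\begin{equation}\label{Eq:F}
F_b(Z)=\sum_{j=1}^m\big(|Z^Ta_j|-b_j\big)^2 .
\end{equation}
Let $A$ have rows $a_j^T$, let $P=AA^\dagger$ be the orthogonal projection onto its range, and let
\[
\T=\{X\in\R^{m\times k}: |X_j|=b_j\text{ for every row }X_j\}.
\]
Writing $\mathcal{N}$ for the map that rescales the $j$th row of a matrix to length $b_j$, we iterate
\begin{equation}\label{Eq:GS}
X^{n+1}=\mathcal{N}\big((1-\tau)X^n+\tau PX^n\big),\qquad Z^n=A^\dagger X^n .
\end{equation}
The iteration in \cite{LLW} has $k=2$ and $\tau=1$. Values $0<\tau<1$ give relaxed projections as in \cite{LS}. We have two aims:
\begin{enumerate}
\item[(a)] find the least $k$, independent of $N$, for which the error has no spurious local minima;
\item[(b)] prove that \eqref{Eq:GS} then reconstructs the signal from a random start.
\end{enumerate}
For generic data the answer to (a) is $k=K$ (Theorem \ref{Th:main}). For the scheme of \cite{LLW} and arbitrary positive data it is $k=4$ (Theorem \ref{Th:three}). Both theorems give convergence for every $0<\tau<1$, and Theorem \ref{Th:PW} applies them in $PW_\pi$.

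Conjugate phase retrieval is due to Evans and Lai \cite{EL}; see \cite{CWX} for later sampling schemes based on graphs. For Gaussian measurements, alternating projections converge from a suitable initialization \cite{Wa}, and McRae \cite{McR} shows that, for sub-Gaussian phase retrieval, a constant lift makes second-order critical points of \eqref{Eq:F} statistically optimal. He also treats the formulation on $\T$, which comes from \cite{WAM}. For difference measurements, \eqref{Eq:F} is the stress of multidimensional scaling, which has nonglobal minima \cite{TM}. Its quartic analogue has none after a lift by one dimension, provided that all pairwise distances are known exactly \cite{YZ}; see also \cite{CMRB,Cr}. Our measurements are deterministic and local, and the noise may be of any size.

Adding columns to $Z$ is the method of Burer and Monteiro \cite{BM}. A rank-deficient second-order critical point is optimal \cite{JBAS}, and for generic costs all critical points are rank deficient once $k(k+1)/2$ exceeds the number of constraints \cite{BVB}. Bounds of this type require $k$ of order $\sqrt N$ here. They are essentially sharp for unstructured costs \cite{WW}, and they can fail for exceptional costs \cite{OSV}. On the other hand, a sparsity pattern of treewidth $t$ guarantees the \emph{existence} of solutions of rank $t+1$, by folding along cliques \cite{BC,LV}. This does not rule out other local minima, as Example \ref{Ex:four} shows. Our main new step is an index count: for generic data, a non-optimal critical point that can be folded into a smaller dimension must be a strict saddle. It yields a treewidth bound for the Burer--Monteiro method (Theorem \ref{Th:SDP}), which to our knowledge is also new.

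\section{Conjugate Phase Retrieval by Lifted Projections}

In Subsection \ref{ssec:qual} we translate stability of the iteration into linear algebra. Subsection \ref{ssec:general} treats arbitrary windows and generic data, and Subsection \ref{ssec:three} treats windows of length three and all data. In Subsection \ref{ssec:PW} we return to $PW_\pi$.

\subsection{Qualitative Results}\label{ssec:qual}

Matrices carry the inner product $\langle W,W'\rangle=\tr W^TW'$. A symmetric matrix is \emph{$K$-banded} if its $(i,l)$ entry vanishes for $|i-l|\ge K$. A system with window $K$ is \emph{complete} if the $a_ja_j^T$ span all $K$-banded matrices. We put
\[
E(X)=\|X-PX\|^2,\qquad X\in\T .
\]

\begin{definition}
A point $X\in\T$ is \emph{stable} if the gradient of $E$ on $\T$ vanishes at $X$ and its Hessian there is positive semidefinite. A matrix $Z$ is \emph{optimal} if $F_b(Z)\le F_b(Z')$ for every real $Z'$ with $N$ rows and any number of columns.
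\end{definition}

The functions $E$ and $F_b$ are the two partial minima of $\|AZ-X\|^2$. It follows that every local minimizer of $F_b$ equals $A^\dagger X$ for a local minimizer $X$ of $E$, and such an $X$ is stable.

We use two known results. The first collects standard facts from \cite{vdD}.

\begin{thmalpha}\label{Th:sa}
Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. The domain of a semialgebraic map is a finite disjoint union of semialgebraic $C^1$ manifolds on each of which the map is $C^1$. Semialgebraic maps do not increase dimension, and a family with base of dimension $p$ and fibers of dimension at most $q$ has dimension at most $p+q$. A semialgebraic subset of $\R^m$ of dimension less than $m$ lies in the zero set of a nonzero polynomial.
\end{thmalpha}

The second is the gradient inequality of \L ojasiewicz \cite{Lo}.

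\begin{thmalpha}\label{Th:Loj}
Let $E$ be real analytic on a compact analytic Riemannian manifold, and let $c\in\R$. There are $\theta\in[\frac12,1)$ and $C$ such that $|E-c|^\theta\le C\|\nabla E\|$ wherever $|E-c|$ is small enough.
\end{thmalpha}

Our argument applies to arbitrary symmetric $N\times N$ matrices $A_1,\dots,A_m$. For a system we take $A_j=a_ja_j^T$. Given $Z,W\in\R^{N\times k}$ and $s\in\R^m$, write
\[
x(Z)=\big(\langle A_jZ,Z\rangle\big)_j,\qquad R_ZW=\big(2\langle A_jZ,W\rangle\big)_j,\qquad S(s)=\sum_js_jA_j .
\]
Thus $R_Z$ is the derivative of $x$ at $Z$, and $R_Z^Ts=2S(s)Z$.

\begin{definition}\label{D:pair}
We call $(Z,s)$ a \emph{stable pair} if $S=S(s)$ satisfies $SZ=0$ and every $W\in\ker R_Z$ satisfies $\langle SW,W\rangle\ge0$, with equality only when $SW=0$.
\end{definition}

This is a variant of prestress stability in rigidity theory \cite{CW}.

\begin{lemma}\label{L:pair}
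Let $k\ge2$, let $X$ be stable, and put $Z=A^\dagger X$ and $r_j=|Z^Ta_j|$. Then all $r_j$ are positive. With $s_j=1-b_j/r_j$ and $S=S(s)$:
\begin{enumerate}
\item the quadratic form
\begin{equation}\label{Eq:H}
H(W)=\langle SW,W\rangle+\sum_j\frac{b_j}{4r_j^3}(R_ZW)_j^2
\end{equation}
is positive semidefinite and has the same nullity as the Hessian of $E$ at $X$;
\item $(Z,s)$ is a stable pair;
\item if $S\succeq0$, then $Z$ is optimal.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\T$ we have $E(X)=|b|^2-\langle PX,X\rangle$. Criticality gives $AZ=PX=\diag(\mu)X$ for some $\mu\in\R^m$. On tangent vectors $\delta$, whose rows satisfy $\delta_j\perp X_j$, half of the Hessian is
\begin{equation}\label{Eq:HessE}
\sum_j\mu_j|\delta_j|^2-\langle P\delta,\delta\rangle .
\end{equation}
Taking $\delta$ with one nonzero row gives $\mu_j\ge P_{jj}>0$. Hence $r_j=\mu_jb_j>0$, and the identity $A^T(AZ-X)=0$ becomes $SZ=0$.

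The form $\sum_j\mu_j|\delta_j|^2-2\langle AW,\delta\rangle+\|AW\|^2$ is positive definite in $\delta$ and in $W$ separately. Its minimum over $W$ is \eqref{Eq:HessE}, and its minimum over tangent $\delta$ is $H(W)$. This proves (1).

If $R_ZW=0$, then $\langle SW,W\rangle=H(W)\ge0$. In case of equality, $W$ lies in the kernel of $H$, which together with $R_ZW=0$ gives $SW=0$. This proves (2).

Finally, $F_b=\varphi\circ x$, where $\varphi(x)=\sum_j(\sqrt{x_j}-b_j)^2$ is convex and has gradient $s$ at $x(Z)$. Since $SZ=0$, we obtain $F_b(Z')\ge F_b(Z)+\langle SZ',Z'\rangle$ for every $Z'$. This proves (3).
\end{proof}

\subsection{Structured Convolutions with Arbitrary Windows}\label{ssec:general}

\begin{theorem}\label{Th:main}
Let $a_1,\dots,a_m\in\R^N$ be a system with window $K\ge3$, and let $k\ge K$. There is a nonzero polynomial $p$ such that the following hold for every $b\in(0,\infty)^m$ with $p(b)\ne0$.
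\begin{enumerate}
\item If $X$ is stable, then $A^\dagger X$ is optimal. In particular, every local minimizer of $F_b$ on $\R^{N\times k}$ is optimal.
\item For every $0<\tau<1$ and almost every $X^0\in\T$, the iteration \eqref{Eq:GS} is defined for all $n$, and $Z^n$ converges to an optimal matrix.
\item If the system is complete, the convergence in \textup{(2)} is geometric.
\end{enumerate}
\end{theorem}

We will deduce this from a statement that involves neither the data nor the form of the error.

\begin{theorem}\label{Th:dim}
Suppose that either
\begin{enumerate}
\item[(i)] all $A_j$ are $K$-banded and $k\ge K\ge3$, or
\item[(ii)] all nonzero off-diagonal entries of the $A_j$ lie on the edges of one graph of treewidth $t$, and $k\ge t+2$.
\end{enumerate}
Then the semialgebraic set
\[
\mathcal{B}=\{(x(Z),s): Z\in\R^{N\times k},\ (Z,s)\text{ is a stable pair},\ S(s)\not\succeq0\}\subset\R^{2m}
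\]
has dimension less than $m$.
\end{theorem}

Three lemmas prepare the proof. They fold a stable pair into a smaller dimension while keeping the equation $SZ=0$.

Let $D$ and $\Sigma$ be disjoint sets of indices. A symmetric matrix is \emph{separated} by $(D,\Sigma)$ if its $(i,l)$ entry vanishes whenever $i\in D$ and $l\notin D\cup\Sigma$. For $u\in\R^N$, let $1_Du$ be $u$ with its entries outside $D$ set to zero. We say that $(Z,S)$ \emph{splits} at $(D,\Sigma)$ if
\begin{equation}\label{Eq:split}
S(1_DZh)=0\quad\text{for every }h\in\R^k\text{ orthogonal to all }z_l,\ l\in\Sigma .
\end{equation}

\begin{lemma}\label{L:split}
\begin{enumerate}
\item Let $S$ be separated by $(D,\Sigma)$, let $SZ=0$, and let the $z_l$, $l\in\Sigma$, be linearly independent. Then $S=S'+S''$, where $S'$ and $S''$ are symmetric, are supported on $D^c\times D^c$ and $(D\cup\Sigma)\times(D\cup\Sigma)$ respectively, and satisfy $S'Z=S''Z=0$. Moreover, $(Z,S)$ splits at $(D,\Sigma)$.
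\item Let $(Z,s)$ be a stable pair, let every $A_j$ be separated by $(D,\Sigma)$, and let the $z_l$, $l\in\Sigma$, span at most $k-2$ dimensions. Then $(Z,S(s))$ splits at $(D,\Sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Obtain $T$ from $S$ by keeping only the entries with at least one index in $D$. The rows of $TZ$ outside $\Sigma$ vanish. Let $\Phi$ and $Z_\Sigma$ consist of the rows of $TZ$ and of $Z$ indexed by $\Sigma$. Symmetry of $Z^TTZ$ gives $Z_\Sigma^T\Phi=\Phi^TZ_\Sigma$. Choose $B$ with $Z_\Sigma B=I$. Then $\Phi=CZ_\Sigma$ with $C=(\Phi B)^T$, and multiplying by $B$ shows that $C$ is symmetric. Take $S''=T-C$, with $C$ placed on $\Sigma\times\Sigma$, and $S'=S-S''$.

For $h$ as in \eqref{Eq:split}, the vector $1_DZh$ vanishes on $D^c$ and equals $Zh$ on $D\cup\Sigma$. Hence both $S'$ and $S''$ annihilate it.

(2) Let $h$ be a unit vector as in \eqref{Eq:split}. Choose a unit vector $g$ orthogonal to $h$ and to all $z_l$, $l\in\Sigma$. Let $Z(\theta)$ arise by rotating the $z_i$, $i\in D$, through the angle $\theta$ in the plane of $h$ and $g$. Inner products within $D\cup\Sigma$ and within $D^c$ do not change, so $x(Z(\theta))$ is constant. Thus $W=Z'(0)$ lies in $\ker R_Z$. With $S=S(s)$, the function $\langle SZ(\theta),Z(\theta)\rangle$ is also constant. Differentiating it twice and using $SZ=0$ gives $\langle SW,W\rangle=0$. Therefore $SW=0$. Since $Wg=\pm1_DZh$, this proves \eqref{Eq:split}.
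\end{proof}

Call a graph $\Gamma$ on $\{1,\dots,N\}$ \emph{ordered chordal} if, for each $i$, the set $\Sigma_i$ of neighbors $l<i$ is a clique. A graph has treewidth at most $t$ exactly when, after renumbering, it is contained in such a $\Gamma$ with all $|\Sigma_i|\le t$. Let $D_i$ be the component of $i$ in the subgraph induced on $\{i,\dots,N\}$.

Every neighbor $l\notin D_i$ of $D_i$ belongs to $\Sigma_i$. Indeed, $l<i$, and we may take a shortest path from $l$ to $i$ through $D_i$. If it had interior vertices, the two neighbors on the path of the largest one would be adjacent, and the path could be shortened. In particular, any symmetric matrix supported on the diagonal and the edges of $\Gamma$ is separated by every $(D_i,\Sigma_i)$.

Given $Z$, call $i$ \emph{free} if $z_i$ is not in the span of the $z_l$, $l\in\Sigma_i$. For every other $i$, fix coefficients with $z_i=\sum_{l\in\Sigma_i}c_{il}z_l$.

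\begin{lemma}\label{L:recursion}
Let $\Gamma$ be ordered chordal, and suppose that $(Z,S)$ splits at every $(D_i,\Sigma_i)$. Then $Su=0$ for every $u\in\R^N$ such that
\begin{equation}\label{Eq:rec}
u_i=\sum_{l\in\Sigma_i}c_{il}u_l\quad\text{for all }i\text{ that are not free.}
\end{equation}
\end{lemma}

\begin{proof}
The solution space of \eqref{Eq:rec} has one dimension for each free index. For free $i$, choose $h$ orthogonal to the $z_l$, $l\in\Sigma_i$, with $\langle h,z_i\rangle=1$, and put $u^i=1_{D_i}Zh$. Then $Su^i=0$.

This vector solves \eqref{Eq:rec}. If $j\in D_i$, then $\Sigma_j\subset D_i\cup\Sigma_i$, and on that set $u^i$ agrees with the solution $Zh$. If $j\notin D_i$, then $\Sigma_j$ does not meet $D_i$, so both sides of the $j$th equation vanish. The first nonzero entry of $u^i$ is the $i$th, so the $u^i$ form a basis of the solution space.
\end{proof}

\begin{lemma}\label{L:fold}
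Under either hypothesis of Theorem \ref{Th:dim}, let $(Z,s)$ be a stable pair and $S=S(s)$. There is $Y\in\R^{N\times(k-1)}$ such that
\begin{equation}\label{Eq:fold}
SY=0,\qquad (YY^T)_{il}=(ZZ^T)_{il}\ \text{ whenever }S_{il}\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
We first find an ordered chordal graph $\Gamma$ with three properties: $S$ is supported on its edges and the diagonal; $(Z,S)$ splits at every $(D_i,\Sigma_i)$; and the $z_l$, $l\in\Sigma_i\cup\{i\}$, always span at most $k-1$ dimensions.

In case (ii), take an ordered chordal supergraph with $|\Sigma_i|\le t\le k-2$ and apply Lemma \ref{L:split}(2).

In case (i), begin with the graph that joins distinct $i,l$ when $|i-l|<K$. Suppose that $z_{i-K+1},\dots,z_i$ are linearly independent. Lemma \ref{L:split}(1) applies to $D=\{i,\dots,N\}$ and $\Sigma=\{i-K+1,\dots,i-1\}$. Choose $h$ in \eqref{Eq:split} with $\langle h,z_i\rangle=1$. Row $i-K+1$ of that equation reads $S_{i-K+1,i}=0$. Delete the edge $\{i-K+1,i\}$ for each such $i$, and call the result $\Gamma$.

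Only edges of length $K-1\ge2$ were deleted, so $\Gamma$ is ordered chordal and $D_i=\{i,\dots,N\}$. The first and third properties hold by construction. If the $z_l$, $l\in\Sigma_i$, are independent, splitting follows from Lemma \ref{L:split}(1). Otherwise nothing was deleted from $\Sigma_i$, and these vectors span at most $K-2$ dimensions, so Lemma \ref{L:split}(2) applies.

Now choose rows $y_1,y_2,\ldots\in\R^{k-1}$ in order, so that they have the same Gram matrix as the rows of $Z$ on each $\Sigma_i\cup\{i\}$. At step $i$ the Gram matrices already agree on $\Sigma_i$, because it is a clique. If $i$ is not free, put $y_i=\sum_lc_{il}y_l$. If $i$ is free, the third property leaves room for a vector $y_i$ with the required length and inner products. The columns of $Y$ solve \eqref{Eq:rec}, so $SY=0$ by Lemma \ref{L:recursion}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:dim}]
Suppose that $\dim\mathcal{B}\ge m$. For each $(x,s)\in\mathcal{B}$, select semialgebraically a matrix $Z$ as in the definition of $\mathcal{B}$ and a matrix $Y$ as in \eqref{Eq:fold}. By Theorem \ref{Th:sa}, there is a $C^1$ manifold $\mathcal{M}\subset\mathcal{B}$ of dimension at least $m$ on which $Z$ and $Y$ are $C^1$ and the zero pattern of $S=S(s)$ is constant. Fix a point of $\mathcal{M}$, and let $\nu\ge1$ be the number of negative eigenvalues of $S$ there. We estimate in two ways the positive index of the quadratic form
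\[
q(\dot x,\dot s)=\langle\dot s,\dot x\rangle
\]
on the tangent space of $\mathcal{M}$.

\emph{The tangent space.} Let
\[
\Lambda=\{(R_ZW,\sigma): W\in\R^{N\times k},\ \sigma\in\R^m,\ S(\sigma)Z+SW=0\}.
\]
For two elements of $\Lambda$ we have
\begin{equation}\label{Eq:sym}
\langle\sigma,R_ZW'\rangle=2\langle S(\sigma)Z,W'\rangle=-2\langle SW,W'\rangle=\langle\sigma',R_ZW\rangle .
\end{equation}
Thus $\Lambda$ is isotropic for the standard symplectic form on $\R^{2m}$, and $\dim\Lambda\le m$. Differentiating $x=x(Z)$ and $SZ=0$ along $\mathcal{M}$ shows that the tangent space is contained in $\Lambda$. Hence it equals $\Lambda$.

\emph{The index is at least $k\nu$.} The form $\langle SW,W'\rangle$ on $\R^{N\times k}$ has negative index $k\nu$. By Definition \ref{D:pair}, $\ker R_Z=\mathcal{F}_0\oplus\mathcal{F}_+$, where $S$ annihilates $\mathcal{F}_0$ and the form is positive definite on $\mathcal{F}_+$. The orthogonal complement of $\mathcal{F}_+$ with respect to the form therefore contains a negative definite subspace $\mathcal{W}$ of dimension $k\nu$.

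For $W\in\mathcal{W}$, the matrix $SW$ is orthogonal to $\ker R_Z$, so it lies in the range of $R_Z^T$. We can thus choose $\sigma(W)$, linear in $W$, with $S(\sigma(W))Z+SW=0$. By \eqref{Eq:sym},
\[
q\big(R_ZW,\sigma(W)\big)=-2\langle SW,W\rangle>0\qquad(0\ne W\in\mathcal{W}).
\]
So $q$ is positive definite on a subspace of $\Lambda$ of dimension $k\nu$.

\emph{The index is at most $(k-1)\nu$.} Let dots denote derivatives along a tangent vector. The matrix $\dot S$ vanishes wherever $S$ does, and on the remaining entries $ZZ^T=YY^T$ throughout $\mathcal{M}$. Since $\dot SY+S\dot Y=0$, we get
\[
q(\dot x,\dot s)=\langle\dot S,\dot ZZ^T+Z\dot Z^T\rangle=\langle\dot S,\dot YY^T+Y\dot Y^T\rangle=-2\langle S\dot Y,\dot Y\rangle .
\]
Here $\dot Y\in\R^{N\times(k-1)}$ depends linearly on the tangent vector, and the last form has positive index $(k-1)\nu$.

The two bounds contradict $\nu\ge1$.
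\end{proof}

It remains to connect stable points with the iteration. The next proposition adapts standard arguments \cite{AMA,Lee} to a map that is not defined everywhere. We prove it in the Appendix.

\begin{proposition}\label{P:dyn}
Let $k\ge2$, $b\in(0,\infty)^m$ and $0<\tau<1$. For almost every $X^0\in\T$, the iteration \eqref{Eq:GS} is defined for all $n$ and converges to a stable point.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{Th:main}]
Suppose that $X$ is stable and $Z=A^\dagger X$ is not optimal. By Lemma \ref{L:pair}, $b$ lies in the image of $\mathcal{B}$ under the semialgebraic map
\begin{equation}\label{Eq:data}
(x,s)\mapsto\big((1-s_j)\sqrt{x_j}\big)_j .
\end{equation}
By Theorems \ref{Th:dim} and \ref{Th:sa}, this image lies in the zero set of a nonzero polynomial. This proves (1), and (2) follows from Proposition \ref{P:dyn}. Part (3) requires discarding one more set of dimension less than $m$, and is proved in the Appendix.
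\end{proof}

Part (1) also applies to the unrelaxed method. At a fixed point of \eqref{Eq:GS} with $\tau=1$, the derivative of the iteration is $\diag(\mu)^{-1}$ times the compression of $P$ to the tangent space. It has an eigenvalue greater than $1$ exactly when \eqref{Eq:HessE} takes a negative value. So for $p(b)\neq0$, every non-optimal fixed point is linearly unstable.

\subsection{Structured Convolutions with Window Three}\label{ssec:three}

The scheme of \cite{LLW} at three times the Nyquist rate measures
\begin{equation}\label{Eq:LLW}
|y_i|,\qquad|y_{i+1}-y_i|,\qquad|y_{i+2}-y_i| .
\end{equation}
It is a complete system with window $3$, so for generic data one extra real dimension is enough. Exact data form a null set when $N\ge3$, and Theorem \ref{Th:main} need not cover them. A second extra dimension, which amounts to running the method over the quaternions, removes the exceptional set.

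\begin{theorem}\label{Th:three}
Suppose that a system with window $3$ contains all the coordinate vectors, as \eqref{Eq:LLW} does, and let $k\ge4$. Then parts \textup{(1)} and \textup{(2)} of Theorem \ref{Th:main} hold for every $b\in(0,\infty)^m$.
\end{theorem}

\begin{proof}
Let $X$ be stable, and take $Z$ and $S$ from Lemma \ref{L:pair}. By that lemma and Proposition \ref{P:dyn}, it suffices to prove $S\succeq0$. All $z_i$ are nonzero, because all $r_j$ are.

Let $p_1<\dots<p_q$ be the indices $p$ for which $z_p,z_{p+1}$ are independent. Consider the intervals of integers
\[
I_0=[1,p_1+1],\qquad I_\alpha=[p_\alpha,p_{\alpha+1}+1]\quad(0<\alpha<q),\qquad I_q=[p_q,N],
\]
with the single interval $[1,N]$ if $q=0$. Any three consecutive indices lie in one of them. In each interval all vectors except possibly the first and last are parallel, so they span at most three dimensions. Apply Lemma \ref{L:split}(1) successively with $\Sigma=\{p_\alpha,p_\alpha+1\}$ and $D=\{i>p_\alpha+1\}$. This gives $S=\sum_\alpha S_\alpha$, where $S_\alpha$ is symmetric, is supported on $I_\alpha\times I_\alpha$, and satisfies $S_\alpha Z=0$.

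Fix $\alpha$ and $u\in\R^N$. Choose a unit vector $g$ orthogonal to the $z_i$, $i\in I_\alpha$, and set $w_i=u_ig$ on $I_\alpha$. If $\alpha>0$, choose $c$ with $\langle c,z_i\rangle=u_i$ for $i=p_\alpha,p_\alpha+1$, and set
\[
w_i=\langle c,z_i\rangle g-\langle g,z_i\rangle c\qquad(i\le p_\alpha+1).
\]
The two definitions agree where they overlap. Extend to the right of $I_\alpha$ in the same way.

On every interval we now have $\langle w_i,z_l\rangle+\langle z_i,w_l\rangle=0$, so $R_ZW=0$. On $I_\beta$ with $\beta\ne\alpha$, the vector $w_i$ is a fixed linear function of $z_i$, so $S_\beta W=0$. Hence
\[
u^TS_\alpha u=\langle SW,W\rangle\ge0 .
\]
Each $S_\alpha$ is positive semidefinite, and so is $S$.
\end{proof}

\subsection{Reconstruction in Paley--Wiener Space}\label{ssec:PW}

Let $V$ be a real matrix with $K\ge3$ rows and nonzero columns $v$, such that the $vv^T$ span the symmetric $K\times K$ matrices. For six vectors in $\R^3$, this is the criterion for conjugate phase retrieval in \cite{EL}. Fix $\beta\in\R$ and $N=2J+1\ge K$, and put $y_i=f(i-\beta)$ for $|i|\le J$. The convolutions with the columns of $V$ whose windows lie in this block form a complete system with window $K$. We write
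\[
f_J(t)=\sum_{|i|\le J}y_i\sinc(t-i+\beta),\qquad
d(f,g)=\min_{|\lambda|=1}\min\{\|f-\lambda g\|,\|f-\lambda g^\sharp\|\},
\]
where $\sinc t=\sin(\pi t)/(\pi t)$. By the sampling theorem, $f_J\to f$ in $PW_\pi$. The random shift $\beta$ in Algorithm \ref{RA} is taken from \cite{LLW}.

\begin{algorithm}
\caption{Reconstruction by lifted projections}\label{RA}
\begin{algorithmic}[1]
\STATE Draw $\beta$ at random and record the magnitudes $b_j$ for the block $|i|\le J$.
\STATE Draw the rows of $X^0\in\T$ independently and uniformly.
\STATE Run \eqref{Eq:GS} with $0<\tau<1$, and let $Z=\lim Z^n$.
\STATE Project the rows of $Z$ onto a best-fitting plane through the origin, and identify that plane isometrically with $\C$ to get $\hat y_i$.
\STATE Return $g(t)=\sum_{|i|\le J}\hat y_i\sinc(t-i+\beta)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{Th:PW}
Let $0\ne f\in PW_\pi$. For all but countably many $\beta$, the following hold for every such $J$.
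\begin{enumerate}
\item With the exact data \eqref{Eq:LLW} and $k=4$, Algorithm \ref{RA} almost surely returns $g$ with $d(f_J,g)=0$.
\item For any $V$ as above, $k=K$ and $\varepsilon>0$, there is $\eta>0$ with the following property. If $b\in(0,\infty)^m$ is random, has a density, and lies within $\eta$ of the exact data, then almost surely the iteration converges geometrically and $d(f_J,g)<\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
The entire functions $f$, $f(\cdot+1)-f$ and $f(\cdot+2)-f$ are not identically zero. After discarding countably many $\beta$, all the numbers \eqref{Eq:LLW} are positive. The entire function $f(\cdot+1)f^\sharp-f^\sharp(\cdot+1)f$ either vanishes identically or has countably many zeros. So we may also assume that the pairs $y_i,y_{i+1}$ are all dependent over $\R$ or all independent.

Let $Y\in\R^{N\times2}$ represent $y$, and suppose that $Z$ fits the exact data. By completeness, $ZZ^T$ and $YY^T$ agree in all entries with $|i-l|\le2$. Every real linear relation among three consecutive $y_i$ therefore holds among the $z_i$. In the independent case, such relations determine all rows from the first two. In the dependent case, they determine all rows from the first. In both cases $ZZ^T=YY^T$. Step 4 then returns $y$ up to an orthogonal map of $\C$, that is, up to phase and conjugation. With Theorem \ref{Th:three}, this proves (1).

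For (2), almost surely $p(b)\ne0$, so Theorem \ref{Th:main} gives geometric convergence to an optimal $Z$. Then $F_b(Z)\le F_b(Y)\le\eta^2$. As $\eta\to0$, such matrices $Z$ remain bounded and all their limit points fit the exact data. Hence $ZZ^T\to YY^T$, uniformly in $b$ and $Z$. The best rank-two approximations of $ZZ^T$ have the same limit, so $\hat y$ approaches the orbit of $y$ under $O(2)$.
\end{proof}

If the data are exact, the randomness in (2) can be supplied by adding an arbitrarily small dither.

\section{Examples of Traps}

We now show that the dimensions and the exceptional set above are needed. For a complete system with $N\ge K$, the data produced by positive definite Gram matrices form an open set, and they cannot be fitted in $\R^{K-1}$. So Theorem \ref{Th:main} fails for $k<K$.

\subsection{The Method over the Complex Numbers}

Without a lift there are traps even for exact data on a single window. Four-point examples of this kind go back to \cite{TM}. We include a short verification.

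\begin{example}\label{Ex:square}
Take \eqref{Eq:LLW} with $N=3$, $k=2$ and the exact data of $y=(1,1+i,i)$. Put $\lambda=(3+\sqrt3)/6$ and $z=\lambda(1,i\sqrt2,1+i\sqrt2)$. The points $0,z_1,z_3,z_2$ form a rectangle, with $b_j/r_j=3-\sqrt3$ on its sides and $b_j/r_j=\sqrt3-1$ on its diagonals. Then $S=-(2-\sqrt3)uu^T$ with $u=(1,1,-1)^T$. Hence $SZ=0$, and $Z$ is a critical point of $F_b$ with Hessian $2H$.

Let $\epsilon_j$ be the rate of change of the $j$th length in the direction $W$. The two coordinates of $W^Tu$ are differences of the rates for opposite sides, so $|W^Tu|^2\le2\sum_{\text{sides}}\epsilon_j^2$. Thus
\[
H(W)=-(2-\sqrt3)|W^Tu|^2+\sum_j\frac{b_j}{r_j}\epsilon_j^2\ge(\sqrt3-1)\sum_j\epsilon_j^2 .
\]
The right side vanishes only for infinitesimal rotations. So $Z$ is a nonglobal local minimizer, nondegenerate modulo rotations, and it persists for all nearby data.
\end{example}

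\subsection{Exceptional Data}

Both remaining examples use one construction. Take a complete system, a matrix $Z$ with all $r_j>0$, and a $K$-banded $S_0\not\succeq0$ with $S_0Z=0$. For small $\varepsilon>0$, write $\varepsilon S_0=S(s)$ with $s=O(\varepsilon)$, and put $b_j=(1-s_j)r_j$. The function $\varphi$ in the proof of Lemma \ref{L:pair} is strongly convex near $x(Z)$. For $Z'$ near $Z$ and $\Delta=|x(Z')-x(Z)|$, this gives
\begin{equation}\label{Eq:growth}
F_b(Z')-F_b(Z)\ge\varepsilon\langle S_0Z',Z'\rangle+c\Delta^2,
\end{equation}
with $c>0$ independent of $\varepsilon$. If $\langle S_0Z',Z'\rangle\ge-C\Delta^2$ near $Z$, then $Z$ is a local minimizer for small $\varepsilon$.

It is not a global minimizer when $k\ge K$. Appending a small column in a negative direction of $S_0$ lowers $F_b$, and the band of any Gram matrix can be realized in $\R^K$ by choosing the rows in order.

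\begin{example}\label{Ex:three}
Theorem \ref{Th:three} fails for $k=3$. Take \eqref{Eq:LLW} with $N=4$, let $Z$ have rows $e_1,e_2,-e_2,e_3$, and put $S_0=-uu^T$ with $u=(0,1,1,0)^T$. For $\xi=z_2'+z_3'$, the numbers $\langle\xi,z_i'\rangle$ with $i=1,2,4$ are linear functions of $x(Z')$ that vanish at $Z$. Hence $|\xi|\le C\Delta$ near $Z$, and \eqref{Eq:growth} applies.
\end{example}

\begin{example}\label{Ex:four}
For window $4$, no fixed dimension works for all data. Let $k\ge4$ and $N=2k$, and measure $|y_i|$ and $|y_i-y_l|$ for $0<i-l\le3$. Put $z_{2i-1}=e_i$ and $z_{2i}=-e_i$, which is the configuration used in \cite{OSV}. Let $u_i\in\R^N$ be the indicator of $\{2i-1,2i\}$.

Let $\Theta$ be the Laplacian of the path on $k$ vertices minus a small positive multiple of the identity. Then $\Theta$ has a negative eigenvalue, while its proper principal submatrices are positive definite. The matrix $S_0=\sum_{i,l}\Theta_{il}u_iu_l^T$ is $4$-banded, annihilates $Z$, and is not positive semidefinite.

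With $\xi_i=z'_{2i-1}+z'_{2i}$ we have $\langle S_0Z',Z'\rangle=\sum_{i,l}\Theta_{il}\langle\xi_i,\xi_l\rangle$. This form is positive definite on the subspace where all $\langle\xi_i,e_i\rangle$ vanish, since there each coordinate involves only a proper principal submatrix. It is therefore at least $c\sum_i|\xi_i|^2-C\sum_i\langle\xi_i,e_i\rangle^2$. As in Example \ref{Ex:three}, $\langle\xi_i,z'_{2i-1}\rangle=O(\Delta)$, so
\[
|\langle\xi_i,e_i\rangle|\le C\Delta+\|Z'-Z\|\,|\xi_i| .
\]
Thus $\langle S_0Z',Z'\rangle\ge-C\Delta^2$ near $Z$. We obtain a nonglobal local minimizer in dimension $N/2$, although dimension $4$ suffices for generic data.
\end{example}

\section{Appendix}

\subsection*{Convergence of the Iteration}

\begin{proof}[Proof of Proposition \ref{P:dyn}]
Put $L=(1-\tau)I+\tau P$, so that $L\succeq(1-\tau)I$ and $\langle LX,X\rangle=|b|^2-\tau E(X)$ on $\T$. Let $\Pi_X$ be the orthogonal projection onto the tangent space at $X$.

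\emph{Preimages of null sets are null.} Let $\mathcal{D}(X)$ be the determinant of the linear map
\[
(\delta,\sigma)\mapsto\big(L\delta-\diag(\sigma)LX,\ (\langle\delta_j,X_j\rangle)_j\big)
\]
on $\R^{m\times k}\times\R^m$. It is a polynomial in $X$. Where $\mathcal{D}(X)\ne0$, all rows of $LX$ are nonzero and $\mathcal{N}\circ L$ is a local diffeomorphism of $\T$.

At a minimizer of $E$, the proof of Lemma \ref{L:pair} shows that each row of $LX$ is a positive multiple of the corresponding row of $X$. An element of the kernel then has $\langle L\delta,\delta\rangle=0$, so $\delta=0$ and $\sigma=0$. Hence $\mathcal{D}$ does not vanish identically on the connected analytic manifold $\T$, and its zero set is null. It follows that preimages of null sets are null and that almost every orbit is defined for all $n$.

\emph{Orbits converge.} Put $\ell_n=\|X^{n+1}-X^n\|$. Since $X^{n+1}$ maximizes $\langle LX^n,\cdot\rangle$ on $\T$, and $\Pi_{X^{n+1}}LX^n=0$, we have
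\begin{equation}\label{Eq:descent}
E(X^n)-E(X^{n+1})\ge\frac{1-\tau}{\tau}\,\ell_n^2,\qquad\|\nabla E(X^n)\|\le C\ell_n .
\end{equation}
Let $\epsilon_n=E(X^n)-\lim_lE(X^l)$. If some $\epsilon_n$ vanishes, the orbit is eventually constant. Otherwise Theorem \ref{Th:Loj} gives, for large $n$,
\[
\epsilon_n^{1-\theta}-\epsilon_{n+1}^{1-\theta}\ge(1-\theta)\epsilon_n^{-\theta}(\epsilon_n-\epsilon_{n+1})\ge c\ell_n .
\]
So $\sum\ell_n<\infty$. The limit $X$ satisfies $LX=\diag(\lambda)X$ with all $\lambda_j\ge0$, and it is a critical point of $E$.

\emph{Unstable limits are avoided.} Suppose that this limit is not stable. Let $L_X$ be the compression of $L$ to the tangent space at $X$, and put $M=L_X^{-1}\diag(\lambda)$. We use the inner product $\langle L_X\cdot,\cdot\rangle$, in which $M$ is self-adjoint and positive semidefinite. The form of $\diag(\lambda)-L_X$ is $\tau$ times \eqref{Eq:HessE}, so $M$ has an eigenvalue less than $1$. Let $\alpha$ be the largest such eigenvalue, and put $\eta=(1-\alpha)/4$.

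Consecutive iterates satisfy the equation $\Pi_X\Pi_{X^{n+1}}LX^n=0$, which is smooth even if some $\lambda_j$ vanish. Its linearization at $(X,X)$ is $L_X\delta_n=\diag(\lambda)\delta_{n+1}$. Take tangent coordinates on a sufficiently small ball about $X$. The difference $\delta_n$ of any two orbits that stay in the ball then satisfies
\[
\|\delta_n-M\delta_{n+1}\|\le\eta\|\delta_{n+1}\| .
\]
Split $\delta_n=\delta_n'+\delta_n''$ according to the eigenvalues of $M$ below $1$ and those at least $1$. Since $\alpha+2\eta=1-2\eta$, we get
\[
\|\delta_n'\|-\|\delta_n''\|\le(1-2\eta)\big(\|\delta_{n+1}'\|-\|\delta_{n+1}''\|\big).
\]
The $\delta_n$ are bounded, so $\|\delta_0'\|\le\|\delta_0''\|$. The points whose orbits stay in the ball thus lie on a Lipschitz graph over a proper subspace, and form a null set.

Countably many such balls cover all unstable limits. An orbit with an unstable limit eventually stays in one of them. By the first step, the starting points of these orbits form a null set.
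\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:main}\textup{(3)}]
We first discard data for which strict complementarity fails, as in \cite{DL}. For $s$ with $S(s)\succeq0$, consider the convex cone
\[
\mathcal{C}_s=\{(\langle A_j,G\rangle)_j: G\succeq0,\ S(s)G=0\}.
\]
Partition the set of such $s$ into finitely many semialgebraic $C^1$ manifolds $\Omega$. If $s\in\Omega$ and $x\in\mathcal{C}_s$, then $\langle x,\cdot\rangle$ is nonnegative on $\Omega$ and vanishes at $s$. So $x$ is normal to $\Omega$, and $\dim\mathcal{C}_s\le m-\dim\Omega$. The pairs $(x,s)$ with $x\in\mathcal{C}_s$ outside the relative interior therefore form a set of dimension less than $m$. We discard its image under \eqref{Eq:data}.

Let $X$ be a stable limit, with $Z$, $s$ and $S$ as in Lemma \ref{L:pair}, and put $U=\ker S$. Since $b$ avoids the image of $\mathcal{B}$, we have $S\succeq0$. Since $x(Z)$ is relatively interior to $\mathcal{C}_s$, it comes from some $G\succeq0$ with range $U$. By completeness, $G$ and $ZZ^T$ have the same band. Consequently every linear relation among $K$ consecutive rows of $Z$ is satisfied by every vector in $U$.

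We claim that for each symmetric $\Xi$ with range in $U$, there is $W$ with $SW=0$ such that $ZW^T+WZ^T$ and $\Xi$ have the same band. Use the full band graph. By Lemma \ref{L:split}, $(Z,S)$ splits at all of its pairs $(D_i,\Sigma_i)$. Choose the rows $w_i$ in order, following \eqref{Eq:rec} at indices that are not free. By Lemma \ref{L:recursion}, the rows chosen at any stage extend to a matrix with columns in $U$, so they obey all the relations just mentioned. The rows of $\Xi$ obey them too. At an index that is not free, the required identities therefore follow from the earlier ones. At a free index we must solve
\[
\langle w_i,z_l\rangle=\Xi_{il}-\langle z_i,w_l\rangle\quad(l\in\Sigma_i),\qquad2\langle w_i,z_i\rangle=\Xi_{ii}.
\]
The right sides respect all relations among the $z_l$, and $z_i$ is independent of them, so a solution exists. This proves the claim.

The claim says that $x$ is a submersion at $Z$ from $\{Z':SZ'=0\}$ to the span of $\mathcal{C}_s$. Near $Z$, its fiber is a manifold with tangent space $\{W:SW=0,\ R_ZW=0\}=\ker H$. The injective linear map $Z'\mapsto\diag(b_j/r_j)AZ'$ carries this fiber to a manifold of minimizers of $E$ through $X$. By Lemma \ref{L:pair}(1), its dimension equals the nullity of the Hessian of $E$. The Hessian is thus positive definite in the transverse directions, and $\|\nabla E\|^2\ge c(E-E(X))$ near $X$. With \eqref{Eq:descent}, this makes $\epsilon_n$ and $\ell_n$ decay geometrically.
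\end{proof}

\subsection*{Other Sparsity Patterns}

Case (ii) of Theorem \ref{Th:dim} has a consequence outside phase retrieval. Given symmetric matrices $B_1,\dots,B_p$ and $C_1,\dots,C_q$, and vectors $b\in\R^p$ and $c\in\R^q$, put $C=\sum_lc_lC_l$ and consider
\begin{equation}\label{Eq:SDP}
\text{minimize }\langle C,G\rangle\quad\text{subject to}\quad G\succeq0,\quad\langle B_i,G\rangle=b_i\quad(1\le i\le p).
\end{equation}
The Burer--Monteiro method substitutes $G=ZZ^T$ with $Z\in\R^{N\times k}$. A feasible $Z$ is \emph{second-order critical} if, for some $\lambda\in\R^p$, the matrix $S=C+\sum_i\lambda_iB_i$ satisfies $SZ=0$, and $\langle SW,W\rangle\ge0$ whenever all $\langle B_iZ,W\rangle$ vanish. Every local minimizer at which the $B_iZ$ are linearly independent has this property.

\begin{theorem}\label{Th:SDP}
Suppose that the $B_i$ and $C_l$ are supported on the diagonal and the edges of a graph of treewidth $t$, and let $k\ge t+2$. For all $(b,c)$ outside the zero set of a nonzero polynomial, every second-order critical $Z$ gives a solution $ZZ^T$ of \eqref{Eq:SDP}. For the Max-Cut relaxation on such a graph, with constraints $G_{ii}=1$, the same holds for almost all edge weights.
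\end{theorem}

\begin{proof}
If $S\succeq0$, then $ZZ^T$ is a solution by weak duality. Suppose that the pairs $(b,c)$ admitting a second-order critical point with $S\not\succeq0$ form a set of dimension $m=p+q$. By Theorem \ref{Th:sa}, on an open set we may choose such $(Z,\lambda)$ as a semialgebraic $C^1$ function of $(b,c)$.

List the $B_i$ and $C_l$ as $A_1,\dots,A_m$, and put $s=(\lambda,c)$. The points $(x(Z),s)$ form an $m$-dimensional manifold on which $(b,c)$ are coordinates. As in the proof of Theorem \ref{Th:dim}, its tangent space is $\Lambda$; that step used only $SZ=0$.

Let $W\in\ker R_Z$. Then $\langle SW,W\rangle\ge0$. If equality holds, $W$ is a null vector of a form that is semidefinite on the orthogonal complement of the $B_iZ$. Hence $SW+\sum_i\sigma_iB_iZ=0$ for some $\sigma\in\R^p$. This makes $(0,(\sigma,0))$ a tangent vector along which $b$ and $c$ do not change. It must be zero, so $SW=0$. Thus $(Z,s)$ is a stable pair, and the manifold lies in $\mathcal{B}$, contrary to Theorem \ref{Th:dim}.

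For Max-Cut, let $B_i=e_ie_i^T$ and take one matrix $e_ie_l^T+e_le_i^T$ for each edge. For positive diagonal $D$, the substitution $Z\mapsto DZ$, $S\mapsto D^{-1}SD^{-1}$ preserves second-order criticality and the signature of $S$. It replaces $G_{ii}=1$ by $G_{ii}=D_{ii}^2$ and rescales the weights. An exceptional set of weights of positive measure would therefore give an exceptional set of pairs $(b,c)$ of positive measure.
\end{proof}

\subsection*{Concluding Remarks}

For $\tau=1$ we have shown that non-optimal fixed points are unstable, but we have not proved convergence from almost every start. Our argument uses the invertibility of $L$. The rate in Theorem \ref{Th:main}(3) and the tolerance $\eta$ in Theorem \ref{Th:PW} depend on the data and on $N$. Finally, the data in Examples \ref{Ex:three} and \ref{Ex:four} are not claimed to come from complex signals. We do not know whether dimension $K$ suffices, without dither, for the exact data of almost every signal.

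\end{document}
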